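\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Probabilistic Labeling Is Safe: The Limits of Label Propagation in Semisupervised Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when propagating labels to unlabeled data is a safe way to learn a representation. Our setting is the SSRL-PL algorithm of Banijamali and Ghodsi, which assigns probabilistic labels and then maximizes the Hilbert--Schmidt Independence Criterion (HSIC). We treat at once all rules that are monotone in the observed labels, including nearest neighbors, harmonic functions, minimum cuts and $p$-Laplacian learning, on any graph built from the unlabeled data. For every dataset and kernel, we show that the best accuracy with which such a rule preserves the moments defining HSIC is determined, up to logarithms and the sampling error, by a convex program that uses no labels. This leads to a sharp threshold. If the data have intrinsic dimension at most three, a new neighbor-averaging rule is, to first order, never worse than ignoring the unlabeled data, with no assumption on the density or on the labels. In dimension $s\ge4$ no monotone rule has this property, and the optimal error with $l$ labels is of order $l^{-2/s}$. With no assumption on the dimension, the optimal error is of order $1/\sqrt{\log l}$. We also show that the best monotone classifier for noiseless halfspaces on the sphere in $\R^d$ has error of order $l^{-2/d}$, however much unlabeled data it is given.
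\end{abstract}

\section{Introduction}
A common way to use unlabeled data is to spread the few known labels over the dataset and give the result to a supervised method. The SSRL-PL algorithm of Banijamali and Ghodsi \cite{BG} does this for representation learning. Each unlabeled point receives an average of the labels of its neighbors, and the data are projected so as to maximize their HSIC \cite{gretton} with these labels. Since unlabeled data can do harm \cite{cozman}, the aim of the analysis in \cite{BG} is to tell when they are constructive and when they are destructive. Its bound is proportional to the classification error of the assigned labels. For noisy labels this error does not tend to zero, so the bound cannot compare the algorithm with supervised HSIC maximization \cite{barshan} on the labeled points alone. It also leaves open whether a better way of spreading the labels would do better. We address both questions.

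\textbf{Prior Art:} Labels can be spread by minimum cuts \cite{blum}, harmonic functions \cite{zhu} or $p$-Laplacians \cite{calder}. Negative results are known for particular constructions, such as the degeneracy of harmonic functions \cite{nadler} and the curse of dimensionality for local quadratic criteria \cite{bengio}. They do not exclude a better graph or a better nonlinearity. Guarantees of improvement over supervised learning have been obtained by other means, namely projection \cite{krijthe} and regression adjustment \cite{zhang}.

The closest work concerns matching estimators. Abadie and Imbens \cite{abadie} found that nearest-neighbor imputation in $\R^d$ has a bias of order $l^{-2/d}$. Viel, Truquet and Yamane \cite{viel} proved that it is efficient for $d\le3$. They allow covariate shift, which we do not, but they need Lipschitz densities bounded below, a twice continuously differentiable regression function and conditions on the boundary. Signed weights can exploit further smoothness \cite{holzmann}. Our lower bounds are statistical relatives of the order barriers for monotone difference schemes \cite{godunov,harten}. The rate $1/\sqrt{\log k}$ is known for the covariance lost by replacing data with $k$ centroids \cite{bsv,jss}.

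\textbf{Contribution:} The propagation methods above share one property: moving an observed label into a class never lowers the probability assigned to that class. We show that this property alone limits their accuracy, and we find the limit. Every monotone rule, however nonlinear, can be replaced by neighbor averaging on a graph computed by semidefinite programming, at the cost of logarithms and the sampling error (Theorems \ref{thm:upper} and \ref{thm:converse}). Safe monotone labeling is possible for all distributions of intrinsic dimension $s$ if and only if $s\le3$ (Theorem \ref{thm:threshold}). The positive half needs no density and no smoothness of the labels. The negative half holds for every monotone rule, on linearly separable data. We also find the optimal dimension-free guarantee (Theorem \ref{thm:free}) and the optimal classification error of monotone rules on halfspaces (Theorem \ref{thm:class}). All proofs are in the appendix.

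\section{Background: HSIC with Probabilistic Labels}
Let $X=[x_1,\dots,x_n]$ consist of points in the unit ball $\mathcal X$ of $\R^d$ or of a separable Hilbert space. There are $C\ge2$ classes, and the rows $y_j$ of the $n\times C$ matrix $Y$ are the indicator vectors of the true labels. The labels are observed on a uniformly random set $L$ of $l$ indices, where $2\le l\le n/2$, and $u=n-l$. Matrix norms are Frobenius norms, logarithms are natural, and $c$ is an absolute constant unless we say otherwise.

With the linear kernel on the projected points and the delta kernel on the labels, the empirical HSIC of a projection $V$ with $p$ orthonormal columns is \cite[Lemma 2]{BG}
\[
f_X(V,Y)=\frac{n^2}{(n-1)^2}\|V^\top M\|^2,\qquad M=\frac1n\sum_{j}(x_j-\bar x)\,y_j .
\]
SSRL-PL replaces $Y$ by a matrix $\hat Y$ whose rows are probability vectors and which agrees with $Y$ on $L$. Let $V^*$ maximize $f_X(\cdot,Y)$ and let $V^\dagger$ maximize $f_X(\cdot,\hat Y)$. The \emph{deviation} is
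\[
D=\sqrt{f_X(V^*,Y)}-\sqrt{f_X(V^\dagger,Y)} .
\]
Put $\psi_j=(1,x_j)$ and $\Psi=\frac1n[\psi_1,\dots,\psi_n]$, and define the \emph{moment error}
\[
\err=\Psi(\hat Y-Y).
\]
Its two blocks are the errors in the class proportions and in the class sums. These are the two quantities estimated in the proof in \cite{BG}. The error in $M$ is $[-\bar x,\ I]\,\err$, so the triangle inequality gives $D\le4\|\err\|$.

The supervised method ignores the unlabeled data. Its moment error is $\err_{\rm sup}=\frac1l\sum_{i\in L}\psi_iy_i-\Psi Y$, which satisfies $\E\|\err_{\rm sup}\|^2\le2/l$. We write $D_{\rm sup}$ for the deviation of the projection that maximizes HSIC on the labeled points.

\subsection{Monotone Labeling}
\begin{definition}
A labeling rule maps $X$, $L$, the labels on $L$ and possibly a random seed to a matrix $\hat Y$ as above. It is \emph{monotone} if changing one observed label to a given class never decreases an entry in that class's column of $\hat Y$.
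\end{definition}

The dependence on $X$ and $L$ is arbitrary. A monotone rule may use any graph, metric or embedding computed from the unlabeled data, and it may know their distribution. The labeling of SSRL-PL, its winner-take-all version with a fixed order for breaking ties, and harmonic functions are monotone. For two classes, so are the smallest minimum cut and $p$-Laplacian learning, by their comparison principles.

\begin{definition}
The \emph{propagation risk} of a dataset is
\[
r_l(X)=\inf_{\text{monotone rules}}\ \max_Y\ \big(\E\|\err\|^2\big)^{1/2}.
\]
\end{definition}

\section{Algorithm}
We keep the HSIC step of SSRL-PL and change the way neighbors are chosen.

\textbf{Unlabeled Data:} For $N\ge1$, let $\mathcal W_N$ be the set of nonnegative $n\times n$ matrices with zero diagonal, row sums $1$, column sums at most $2$, and entries at most $N/(n-1)$. Each point must therefore spread its weight over at least a fraction $1/N$ of the other points. Define
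\[
\beta(W)=\max_{y\in[-1,1]^n}\|\Psi(W-I)y\|,\qquad \Delta(N)=\min_{W\in\mathcal W_N}\beta(W).
\]
The number $\beta(W)$ is the largest change in the moments that averaging by $W$ can cause. Fitting a graph by asking averages to reproduce the data is an idea found in \cite{daitch}, with a different norm and different constraints.

Set $N_l=\max\{1,\,l/(4\log l)\}$ and solve
\begin{equation}\label{eq:sdp}
\min_{W\in\mathcal W_{N_l},\ \lambda\in\R^n}\ \sum_i\lambda_i
\qquad\text{subject to}\qquad
\operatorname{diag}(\lambda)\succeq(W-I)^\top\Psi^\top\Psi\,(W-I).
\end{equation}
By a Schur complement this is a semidefinite program. Nesterov's theorem \cite{nesterov} says that, for $A\succeq0$, the least trace of a diagonal matrix dominating $A$ is between $1$ and $\pi/2$ times $\max_{y\in[-1,1]^n}y^\top Ay$. Hence the solution satisfies $\beta(W)\le2\Delta(N_l)$, and the square root of the optimal value approximates $\Delta(N_l)$ within a factor of $2$.

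\textbf{Labeled Data:} Let $q=\lfloor(n-1)/N_l\rfloor$. Row $j$ of $qW$ has entries in $[0,1]$ that sum to $q$, so it is a convex combination of at most $n$ indicators of sets of size $q$. Regard this combination as a random neighborhood $S_j\not\ni j$, with $\Prb(i\in S_j)=qW_{ji}$. For $j\notin L$ assign
\begin{equation}\label{eq:rule}
\hat y_j=\E_{S}\Big[\frac1{|S_j\cap L|}\sum_{i\in S_j\cap L}y_i\Big],
\end{equation}
where $\E_S$ averages over the neighborhoods and an empty average is the uniform probability vector. This rule is deterministic and monotone. The projection $V^\dagger$ is then computed from $\hat Y$ as in SSRL-PL.

\subsection{Kernelized Version}
The data enter \eqref{eq:sdp} only through $\Psi^\top\Psi=(\one\one^\top+X^\top X)/n^2$. For a kernel bounded by one, replace $X^\top X$ by the kernel matrix. Since $\mathcal X$ may be the unit ball of a Hilbert space, the results of the next section hold for every such kernel with the same constants.

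\section{Bound on the Performance of Monotone Labeling}
The first lemma is the reason that nonlinear rules can be analyzed. When labels are produced by thresholding a Gaussian vector, a monotone rule acts, on average, like a weighted mean.

\begin{lemma}\label{lem:linear}
Let $h:\{0,1\}^m\to[0,1]$ be nondecreasing. Let $(\Theta,Z_1,\dots,Z_m)$ be centered and jointly Gaussian, with $\Theta$ a finite-dimensional vector. For every $R>0$ there are $w_i\ge0$ with $\sum_iw_i\le1$ such that
\[
\int_{-R}^R\E\big[\Theta\,h(\one\{Z_1>b\},\dots,\one\{Z_m>b\})\big]\,db=\sum_iw_i\,\E[Z_i\Theta].
\]
\end{lemma}

The next theorem bounds the error of our algorithm. The one after it, which rests on the lemma, is a converse for all monotone rules.

\begin{theorem}\label{thm:upper}
For every dataset, all labels and every $W\in\mathcal W_{N_l}$, the rule \eqref{eq:rule} satisfies
\[
\big(\E\|\err\|^2\big)^{1/2}\le\beta(W)+15\sqrt{\frac{P_W}{l}}+\frac2l,
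\qquad P_W=\frac1n\sum_{j,i}W_{ji}\one\{y_i\ne y_j\}.
\]
In particular, $r_l(X)\le\Delta(N_l)+17/\sqrt l$.
\end{theorem}

Here $P_W$ is the error of classifying a point by a random neighbor. In \cite{BG} the classification error enters the bound linearly. Here its contribution vanishes as $l$ grows, even for pure noise. What remains is $\beta(W)$, which can be evaluated up to a constant factor before any label is seen.

\begin{theorem}\label{thm:converse}
For every dataset, with $r=r_l(X)$,
\[
\Delta(l+1)\le c\,r\sqrt{\log(4/r)},
\]
where the right side is read as $0$ if $r=0$.
\end{theorem}

The two theorems give a test that uses no labels. If $\Delta(N_l)=O(l^{-1/2})$, then \eqref{eq:rule} attains the supervised rate for all labels. If $\Delta(l+1)$ is much larger than $\sqrt{\log l/l}$, then every monotone rule has, for some labels, a much larger moment error than the supervised method.

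\section{Results on Manifolds and in High Dimension}
We now evaluate these bounds.

\subsection{Manifold Data}
Say that a set has \emph{dimension at most $s$} if it is covered by finitely many $C^2$ images of $[0,1]^s$. This includes every subset of a compact $C^2$ manifold of dimension at most $s$. The property is preserved by smooth feature maps such as that of the RBF kernel. The program \eqref{eq:sdp} does not need to know the set or its dimension.

\begin{theorem}\label{thm:manifold}
Let $\mathcal M\subset\mathcal X$ have dimension at most $s$, where $s\ge2$. For every dataset in $\mathcal M$ and $1\le N\le n$,
\[
\Delta(N)\le c_{\mathcal M}N^{-2/s}
\qquad\text{and}\qquad
r_l(X)\le c_{\mathcal M}\big(l^{-1/2}+l^{-2/s}\big).
\]
\end{theorem}

Neighbors are typically at distance $N^{-1/s}$. The theorem says that the first-order effect of this distance can always be canceled, however irregular the dataset is.

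Suppose now that the pairs $(x_j,y_j)$ are i.i.d.\ and independent of $L$. Let $P$ be the law of $x$, and put $\eta(x)=\E[y\mid x]$ and $\psi=(1,x)$. Limits are taken as $l\to\infty$, with any $n\ge2l$. Call a sequence of rules \emph{safe for $P$} if
\[
\E\|\err\|^2\le\E\|\err_{\rm sup}\|^2+o(1/l),
\]
uniformly over each family of functions $\eta$ that is totally bounded in $L^2(P)$. The labelings by halfspaces form such a family, because they have finite VC dimension.

\begin{theorem}\label{thm:threshold}
Safe monotone rules exist for every $P$ supported on a set of dimension at most $s$ if and only if $s\le3$. More precisely:

(i) If $s\le3$, then for every such $P$ and every $\eta$, the algorithm of Section 3 satisfies
\[
\E\|\err\|^2=\E\|\err_{\rm sup}\|^2-\Big(\frac1l-\frac1n\Big)\E\big\|\psi\eta-\E[\psi\eta]\big\|^2+o(1/l),
\]
uniformly over totally bounded families of $\eta$. For each $\eta$ such that the $p$th singular value of $\operatorname{Cov}(x,y)$ exceeds the next one, also $\E D\le\E D_{\rm sup}+o(1/l)$.

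(ii) For $s\ge4$ and any $\Lambda>0$ there is a distribution $P$ of dimension $s$ in $\R^{s+3}$, with two isolated atoms of mass $1/4$, such that the following holds for all large $l$ and all $n\ge2l$. For every monotone rule, some two-class labeling by a halfspace gives
\[
\E\|\err\|^2\ge\Lambda\,l^{-4/s}.
\]
Let $\alpha$ be the expected probability that the rule gives to the wrong class, summed over the data points at the atoms and divided by $n$. If $\alpha\le l^{-1/2}$ for this labeling, then for $p=1$,
\[
\E D\ge\Lambda\,l^{-4/s},\qquad\text{whereas}\qquad\E D_{\rm sup}\le c/l .
\]
\end{theorem}

Thus the rate $l^{-2/s}$ of Theorem \ref{thm:manifold} is optimal for $s\ge4$. Propagation loses to the supervised method by an arbitrarily large constant factor when $s=4$, and by a power of $l$ when $s\ge5$.

The condition on $\alpha$ only asks the rule to recognize two pure, isolated clusters. It holds for $k$-nearest-neighbor labeling with $k\le l/8$, and for the graph methods of Section 2.1 when each atom forms its own connected component. Some such condition is needed for $D$: giving every unlabeled point the mean observed label is monotone and merely reproduces the supervised projection.

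Monotonicity is the cause of the loss in (ii). The attainable values of $\Psi\hat Y$ form a convex set that contains $\Psi Y$. Projecting the supervised estimate onto this set, in the manner of \cite{krijthe}, gives a labeling with $\|\err\|\le\|\err_{\rm sup}\|$ in every dimension.

\subsection{Arbitrary Data}
The bound in \cite{BG} does not depend on the dimension. The following is the best possible guarantee of that kind which holds for all labels.

\begin{theorem}\label{thm:free}
Every dataset satisfies $\Delta(N)\le c/\sqrt{\log N}$ for $2\le N\le n$. Hence the algorithm of Section 3 has $(\E\|\err\|^2)^{1/2}\le c/\sqrt{\log l}$ for every dataset, kernel and labeling. Conversely, for all $l$ and $n\ge2l$ there is a dataset in dimension $O(\log l)$ with $r_l(X)\ge1/(c\sqrt{\log l})$.
\end{theorem}

\subsection{Classification Error}
One could hope to make the bound of \cite{BG} small by finding a propagation rule that classifies well. In high dimension this fails even for noiseless linear labels. Write two-class labels as $y_j\in\{0,1\}$, and let $P_e=\E|\hat y_j-y_j|$ for a uniformly random $j\notin L$.

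\begin{theorem}\label{thm:class}
Let the data be i.i.d.\ and uniform on the unit sphere of $\R^d$, $d\ge3$. For every $n\ge2l$,
\[
\frac{l^{-2/d}}{5000}\ \le\ \inf_{\text{monotone rules}}\ \sup_{\text{halfspaces}}P_e\ \le\ c_d\,l^{-2/d}.
\]
\end{theorem}

A monotone rule therefore needs at least $(5000\,\varepsilon)^{-d/2}$ labels to reach error $\varepsilon$. Empirical risk minimization needs $O(\frac d\varepsilon\log\frac1\varepsilon)$ labels and no unlabeled data.

\section{Conclusion}
We characterized how well monotone probabilistic labels can preserve the moments on which HSIC depends. They can be made safe for all distributions up to intrinsic dimension three. From dimension four on, no choice of graph or nonlinearity makes them safe in general.

The results have limits. Theorems \ref{thm:upper} and \ref{thm:converse} differ by logarithms, although the threshold and the rates of Section 5 do not. Safety is a first-order asymptotic statement. The program \eqref{eq:sdp} has about $n^2$ variables, and we have not tested it experimentally. Finally, class mass normalization and the choice of parameters by cross-validation can break monotonicity, and the lower bounds do not cover such steps. They show that some nonmonotone step is necessary in high dimension.

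\newpage
\appendix
\section{Proofs}
We first record four facts.

Let $\mathcal G$ be the convex hull of the arrays $g=(y_1v,\dots,y_nv)$, where $y\in\{\pm1\}^n$ and $v$ is in the unit ball of $\operatorname{span}\{\psi_j\}$. Every $g\in\mathcal G$ has $\|g_j\|\le1$. For every real matrix $W$,
\begin{equation}\label{eq:dual}
\beta(W)=\max_{g\in\mathcal G}B(W,g),\qquad
B(W,g)=\frac1n\sum_j\Big\langle\psi_j,\ g_j-\sum_iW_{ji}g_i\Big\rangle .
\end{equation}
By the minimax theorem, a compact convex set of matrices contains one with $\beta\le t$ as soon as it contains, for each $g$, one with $B(\cdot,g)\le t$.

Write $W_{+i}$ for the $i$th column sum. The constant coordinate of $\psi_j$ gives
\begin{equation}\label{eq:col}
\frac1n\sum_i|W_{+i}-1|\le\beta(W).
\end{equation}

If the rows of $Y$ are probability vectors and $\sigma$ is uniform on $\{\pm1\}^C$, then $Y\sigma\in[-1,1]^n$. Hence
\begin{equation}\label{eq:multi}
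\|\Psi(W-I)Y\|^2=\E_\sigma\|\Psi(W-I)Y\sigma\|^2\le\beta(W)^2 .
\end{equation}

The walk on $l$-subsets that swaps a random member with a random nonmember has spectral gap $n/(lu)$ \cite{ds}. The walk that deletes a random member and then adds one of the $u+1$ absent indices therefore has gap $n/(l(u+1))\ge1/l$. Let $i$ be uniform in $L$ and put $L_0=L\setminus\{i\}$. The Poincar\'e inequality of the second walk gives, for any function $F$ on sets with values in a Hilbert space,
\begin{equation}\label{eq:poincare}
\operatorname{Var}F(L)\le l\,\E\operatorname{Var}(F(L)\mid L_0)\le l\,\E\|F(L)-F(L_0)\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Let $F(z)=\int_{-R}^Rh(\one\{z_1>b\},\dots,\one\{z_m>b\})\,db$. This is the threshold construction of mathematical morphology \cite{matheron}. The function $F$ is nondecreasing. Shifting the interval of integration shows that $F(z+t\one)\le F(z)+t$ for $t\ge0$. So $F$ is $1$-Lipschitz for the maximum norm.

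Convolutions $F_\epsilon$ of $F$ with smooth, compactly supported probability densities keep both properties. Their gradients therefore lie in the compact convex set $\{w\ge0:\sum_iw_i\le1\}$. Gaussian integration by parts gives $\E[\Theta F_\epsilon(Z)]=\sum_i\E[\partial_iF_\epsilon(Z)]\,\E[Z_i\Theta]$. Let $F_\epsilon\to F$ uniformly and pass to a convergent subsequence of the coefficients.
\end{proof}

When $Z$ is standard normal and $h$ is the identity, the same computation gives
\begin{equation}\label{eq:truth}
\int_{-R}^R\E[\Theta\,\one\{Z>b\}]\,db=(1-\tau)\,\E[Z\Theta],\qquad\tau=\Prb(|Z|>R)\le e^{-R^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $T_j=|S_j\cap L|$. Given $S_j$ and $j\notin L$, it has a hypergeometric law that does not depend on $j$ or $S_j$. Let $T$ have this law. Its mean is $k=ql/(n-1)\ge2\log l$, and its variance is at most $k$. Chernoff's bounds apply to it \cite{hoeffding}, so
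\[
\pi:=\Prb(T=0)\le e^{-k}\le l^{-2},\qquad\Prb(T<k/2)\le e^{-k/8},\qquad\E\Big[\frac{\one\{T\ge1\}}T\Big]\le\frac2k+e^{-k/8}\le\frac6k .
\]
For any matrix $Y$ with rows $y_j$, let $m_j(L)$ be the mean of the $y_i$ over $S_j\cap L$, and let $m_j(L)=y_j$ if this set is empty. Put
\[
F_Y(L)=\frac1n\sum_{j\notin L}\psi_j\,\E_S[m_j(L)-y_j],\qquad J(Y)=\frac1n\sum_{j,i}W_{ji}\|y_i-y_j\|^2 .
\]
For the true labels, $\err$ and $F_Y(L)$ differ only through empty neighborhoods. By Jensen's inequality, the difference has root mean square at most $2\sqrt\pi\le2/l$. By symmetry within $S_j$,
\[
\E F_Y(L)=\frac un(1-\pi)\,\Psi(W-I)Y .
\]

For the variance, take $i$ and $L_0$ as in \eqref{eq:poincare}. Then
\begin{equation}\label{eq:diff}
F_Y(L)-F_Y(L_0)=\frac1n\sum_{j\notin L}\psi_j\,\E_S\Big[\one\{i\in S_j\}\frac{y_i-m_j(L_0)}{T_j}\Big]-\frac1n\psi_i\,\E_S[m_i(L_0)-y_i].
\end{equation}
Since $\|\psi_j\|^2\le2$ and $\sum_j\Prb_S(i\in S_j)\le2q$, the Cauchy--Schwarz inequality gives, for any $a_j$,
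\begin{equation}\label{eq:cs}
\Big\|\sum_{j\notin L}\psi_j\,\E_S[\one\{i\in S_j\}a_j]\Big\|^2\le4q\sum_{j\notin L}\E_S\big[\one\{i\in S_j\}\|a_j\|^2\big].
\end{equation}
Condition on $j\notin L$, on $S_j$ and on $T_j\ge1$. The event $i\in S_j$ has probability $T_j/l$. On this event $i$ is uniform in $S_j$, and $S_j\cap L_0$ is a uniform subset of $S_j$ of size $T_j-1$. Comparing both $y_i$ and $m_j(L_0)$ with $y_j$, the conditional mean of $\|y_i-m_j(L_0)\|^2$ is at most $\frac4q\sum_{i'\in S_j}\|y_{i'}-y_j\|^2$. The first term of \eqref{eq:diff} thus has mean square at most
\[
\frac{4q}{n^2}\cdot\frac1l\cdot\frac6k\cdot4nJ(Y)\le\frac{96\,J(Y)}{l^2}.
\]
The second term has mean square at most $2J(Y)/n^2\le J(Y)/(2l^2)$. Now $(\sqrt{96}+\sqrt{1/2})^2<111$. If the rows of $Y$ are probability vectors, \eqref{eq:multi} and \eqref{eq:poincare} give
\begin{equation}\label{eq:mse}
\E\|F_Y(L)\|^2\le\beta(W)^2+111\,J(Y)/l .
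\end{equation}
For the true labels $J(Y)=2P_W$, and $\sqrt{222}<15$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take a monotone rule whose root mean square error is at most $\varepsilon\in(0,2]$ for all labels. Average over its seed, use only two classes, and keep the first column. We obtain nondecreasing maps $y\mapsto\hat y$ with $\E\|\Psi(\hat y-y)\|\le\varepsilon$ for all $y\in\{0,1\}^n$.

Fix $g\in\mathcal G$ and write it as a finite convex combination $g_i=\sum_a\mu_ay_i^av_a$. With independent standard normal variables $\theta_a$, independent of $L$, set
\[
\Theta=\sum_a\sqrt{\mu_a}\,\theta_av_a,\qquad Z_i=\sum_a\sqrt{\mu_a}\,\theta_ay^a_i .
\]
Each $Z_i$ is standard normal, $\E[Z_i\Theta]=g_i$, and $\E\|\Theta\|\le1$. Let $y(b)$ be the labeling $(\one\{Z_i>b\})_i$, and let $\hat y(b)$ be the output of the rule. Then
\[
\int_{-R}^R\E\big\langle\Theta,\ \Psi\big(y(b)-\hat y(b)\big)\big\rangle\,db\le2R\varepsilon .
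\]
For each $L$ and $j\notin L$, Lemma \ref{lem:linear} applied to $\hat y_j$ gives weights $w_{ji}(L)$, which we set to zero for $i\notin L$. Put $W_{ji}=\E[w_{ji}(L)\mid j\notin L]$. This matrix belongs to the compact convex set $\mathcal W'$ of nonnegative matrices with zero diagonal, row sums at most $1$, and entries at most $l/(n-1)$. By \eqref{eq:truth}, the integral above equals
\[
\frac un\Big(B(W,g)-\frac\tau n\sum_j\ip{\psi_j}{g_j}\Big).
\]
Hence $B(W,g)\le t:=4R\varepsilon+\sqrt2\,\tau$. Since $g$ was arbitrary, some $W\in\mathcal W'$ has $\beta(W)\le t$.

It remains to correct the sums of this matrix. Scale each column whose sum exceeds $1$ down to sum $1$. Then spread the deficit of each row uniformly over its off-diagonal entries. The first step removes total mass $\sum_i(W_{+i}-1)_+$, and the second adds $\sum_i(1-W_{+i})_+$. By \eqref{eq:col}, $\beta$ increases by at most $\sqrt2\,t$. The second step adds at most $1/(n-1)$ to an entry and at most $1$ to a column, so the result lies in $\mathcal W_{l+1}$. Thus $\Delta(l+1)\le(1+\sqrt2)t$. Take $R=\sqrt{2\log(4/\varepsilon)}$, so that $\tau\le\varepsilon/4$, and let $\varepsilon$ decrease to $r_l(X)$.
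\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
Fix $g\in\mathcal G$, and let $g_j'$ be $g_j$ without its first coordinate. For a symmetric stochastic matrix $W$,
\[
B(W,g)=\frac1{2n}\sum_{j,i}W_{ji}\,\omega_{ji},\qquad\omega_{ji}=\ip{x_j-x_i}{g_j'-g_i'}\le4 .
\]
Cover $\mathcal M$ by $A$ patches $\gamma:[0,1]^s\to$ the ambient space, with first and second derivatives bounded by $\kappa$ in operator norm. Assign each point to a patch, write $x_j=\gamma(t_j)$, and put
\[
h_j=\kappa^{-1}D\gamma(t_j)^\top g_j',\qquad z_j=2t_j+h_j\in[-1,3]^s .
\]
Let $i$ and $j$ be in the same patch. Expand $\gamma$ at $t_j$ in the term with $g_j'$, and at $t_i$ in the term with $g_i'$. Using $\ip ab\le\|a+b\|^2/4$,
\[
\omega_{ji}\le\kappa\ip{t_j-t_i}{h_j-h_i}+\kappa\|t_j-t_i\|^2\le\frac\kappa4\|z_j-z_i\|^2 .
\]
So it suffices to make neighbors close in the $s$-dimensional variable $z$, although $g$ has no smoothness. This change of variables is in the spirit of Minty \cite{minty}.

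There is a map from $[0,1]$ onto $[-1,3]^s$ that is H\"older continuous with exponent $1/s$ \cite{milne}. Choose a preimage of each $z_j$. Place the $A$ copies of $[0,1]$ on a circle of length $2A$, separated by unit gaps. Then $\omega_{ji}\le c_{\mathcal M}\,\ell^{2/s}$ for all $i,j$, where $\ell$ is the length of either arc between their positions.

Order the points cyclically by position, and let $\Pi$ be the matrix of the cyclic shift. For $1\le t<n$, the forward arcs from each point to its $t$th successor have average length $2At/n$. Since $2/s\le1$, Jensen's inequality gives
\begin{equation}\label{eq:lag}
B(W^{(t)},g)\le c_{\mathcal M}(t/n)^{2/s},\qquad W^{(t)}=\tfrac12(\Pi^t+\Pi^{-t}).
\end{equation}
Let $q'=\lceil(n-1)/N\rceil\le2n/N$. The average of $W^{(1)},\dots,W^{(q')}$ has entries at most $1/q'$ and lies in $\mathcal W_N$. By \eqref{eq:dual} and \eqref{eq:lag}, $\Delta(N)\le c_{\mathcal M}N^{-2/s}$.

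To bound $r_l(X)$ without a logarithm, we use another rule. Given a cyclic order and a direction, let each unlabeled point copy the next labeled point. Average the result over the two directions. For $j\notin L$, the number $t$ of steps to the next labeled point has a law that does not depend on $j$, with mean $n/(l+1)$. So $\E\err=\frac un\Psi(\bar W-I)Y$, where $\bar W=\E_tW^{(t)}$. For the order built from $g$, \eqref{eq:lag} and Jensen's inequality give $B(\bar W,g)\le c_{\mathcal M}l^{-2/s}$. By \eqref{eq:dual} and \eqref{eq:multi}, some convex combination of these rules over cyclic orders has $\|\E\err\|\le c_{\mathcal M}l^{-2/s}$ for all $Y$. This combination is monotone.

For one order and direction, deleting $i$ from $L$ changes at most $\Gamma$ labels, where $\Gamma$ is the number of steps from $i$ back to the preceding labeled point. This changes $\err$ by at most $2\Gamma/n$. The variable $\Gamma$ is stochastically dominated by a geometric variable with parameter $(l-1)/(n-1)$, so $\E\Gamma^2\le8n^2/l^2$. By \eqref{eq:poincare} the variance of $\err$ is at most $32/l$. The same bound holds for convex combinations.
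\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
By Theorem \ref{thm:manifold} with $s=3$, $\beta:=\beta(W)=O((\log l/l)^{2/3})=o(l^{-1/2})$, uniformly over datasets. Let $\xi_j=y_j-\eta(x_j)$. For an array $a$, put
\[
\cS(a)=\frac1l\sum_{i\in L}a_i-\frac1n\sum_ja_j .
\]
We keep the notation of the proof of Theorem \ref{thm:upper}, and show that
\begin{equation}\label{eq:expansion}
\E\|\err-\cS(\psi\xi)\|^2=o(1/l).
\end{equation}
Up to an error of root mean square $2/l$, we have $\err=F_\eta(L)+F_\xi(L)$.

\emph{The graph is local.} For a unit vector $v$ let $t_j=\ip v{x_j}$. By \eqref{eq:col} and the definition of $\beta$,
\[
J(t)=\frac1n\sum_i(W_{+i}-1)t_i^2+\frac2n\,t^\top(I-W)t\le3\beta .
\]
For any array, $J(a)\le\frac6n\sum_j\|a_j\|^2$. Apply the first bound to the first $m$ coordinates of $x$ in a fixed orthonormal basis, and the second to the remaining coordinates. Letting $l\to\infty$ and then $m\to\infty$ gives $\E J(x)\to0$. For every Lipschitz function $\eta_0$,
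\[
\E J(\eta)\le2\operatorname{Lip}(\eta_0)^2\,\E J(x)+12\|\eta-\eta_0\|_{L^2(P)}^2 .
\]
Lipschitz functions are dense in $L^2(P)$. So $\E J(\eta)\to0$, and a finite net shows that the convergence is uniform on totally bounded families. By \eqref{eq:mse}, $\E\|F_\eta(L)\|^2=o(1/l)$.

\emph{The noise term.} Put $a_i=\frac1n\sum_{j\notin L}\psi_j\,\E_S[\one\{i\in S_j\}/T_j]$. Up to an error of root mean square $O(1/l)$ from empty neighborhoods,
\[
F_\xi(L)-\cS(\psi\xi)=\sum_{i\in L}\Big(a_i-\frac u{nl}\psi_i\Big)\xi_i .
\]
Given $X$ and $L$, the $\xi_i$ are independent and centered, with second moments at most $1$. It therefore suffices to show that $\E\|la_i-\frac un\psi_i\|^2\to0$ for $i$ uniform in $L$.

Let $b_i=\sum_{j\notin L}W_{ji}\psi_j$. Then
\[
\frac n{n-1}\,la_i-b_i=\frac1q\sum_{j\notin L}\psi_j\,\E_S\Big[\one\{i\in S_j\}\Big(\frac k{T_j}-1\Big)\Big].
\]
By \eqref{eq:cs}, and splitting at $T=k/2$, its mean square is at most
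\[
\frac{4n}{ql}\,\E\Big[\frac{(T-k)^2}T\one\{T\ge1\}\Big]\le\frac8k\big(2+k^2e^{-k/8}\big)\to0 .
\]
Given $X$ and $i$, the vector $b_i$ is a sum over a sample drawn without replacement. Its mean is $\frac u{n-1}\sum_jW_{ji}\psi_j$, and its variance is at most $\sum_j\|W_{ji}\psi_j\|^2\le4/q\le4/k$. Finally, $\sum_jW_{ji}\psi_j-\psi_i=\sum_jW_{ji}(\psi_j-\psi_i)+(W_{+i}-1)\psi_i$. Since $0\le W_{+i}\le2$, \eqref{eq:col} gives
\[
\frac1n\sum_i\Big\|\sum_jW_{ji}\psi_j-\psi_i\Big\|^2\le4J(x)+4\beta,
\]
whose mean tends to zero. This proves \eqref{eq:expansion}.

Now $\err_{\rm sup}=\cS(\psi\xi)+\cS(\psi\eta)$. The two terms are uncorrelated, and the second has mean square $(\frac1l-\frac1n)\E\|\psi\eta-\E[\psi\eta]\|^2$. This gives the first claim.

\emph{The deviation.} Let $\mu=\E x$, $\bar\eta=\E y$ and $M_\infty=\operatorname{Cov}(x,y)$. Let $H$ and $H_{\rm sup}$ be the errors of the two methods in estimating $M$. By \eqref{eq:expansion} and the expansion of an empirical covariance,
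\[
H=\cS\big((x-\mu)\xi\big)+o(l^{-1/2}),\qquad
H_{\rm sup}=\cS\big((x-\mu)\xi\big)+\cS\big((x-\mu)(\eta-\bar\eta)\big)+o(l^{-1/2}),
\]
with remainders measured in root mean square. The leading terms have fourth moments $O(l^{-2})$. Hence $l\|H\|^2$ and $l\|H_{\rm sup}\|^2$ are uniformly integrable.

Write $D=\frac n{n-1}\chi(M,H)$ and $D_{\rm sup}=\frac n{n-1}\chi(M,H_{\rm sup})$, where $\chi$ is bounded and nonnegative. Because of the gap, the projector onto the top $p$ left singular vectors is smooth near $M_\infty$, and it does not annihilate $M_\infty$. So $\chi$ is smooth near $(M_\infty,0)$, where it vanishes for $H=0$. By Taylor's theorem, in a neighborhood of this point,
\[
\chi(M,H)=Q(H)+O\big(\|H\|^2(\|H\|+\|M-M_\infty\|)\big)
\]
for a bounded, nonnegative quadratic form $Q$. Both $(M,H)$ and $(M,H_{\rm sup})$ leave any fixed neighborhood with probability $o(1/l)$. By uniform integrability, $\E D=\E Q(H)+o(1/l)$ and $\E D_{\rm sup}=\E Q(H_{\rm sup})+o(1/l)$. The cross term in the latter vanishes because $\xi$ is centered given $X$ and $L$. Therefore
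\[
\E D_{\rm sup}-\E D=\E\,Q\Big(\cS\big((x-\mu)(\eta-\bar\eta)\big)\Big)+o(1/l),
\]
and the first term is nonnegative.
\end{proof}

The lower bounds in Theorems \ref{thm:threshold} and \ref{thm:free} use the following form of Lemma \ref{lem:linear}.

\begin{lemma}\label{lem:sphere}
Let $U$ be a subspace of dimension $m$. Consider a fixed or random dataset of unit vectors, each lying in $U$ or orthogonal to it. Label the former by $y_j=\one\{\ip\theta{x_j}>b\}$, where $\theta\in U$, and label the latter in a way that does not depend on $(\theta,b)$. For a monotone rule, let $\epsilon_U$ be the projection on $U$ of $\epsilon=\frac1n\sum_jx_j(y_j-\hat y_j)$. Put
\[
\zeta=\sup_{\theta,b}\|\E\epsilon_U\|,\qquad
\delta=\E\,\frac1n\sum_{j\notin L,\ x_j\in U}\min\Big\{1,\ \tfrac12\min_{i\in L}\|x_j-x_i\|^2\Big\}.
\]
Then $\zeta\ge\delta/(2m)$, and $\zeta\ge(\delta-e^{-R^2/2})/(2R\sqrt m)$ for every $R>0$.
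\end{lemma}

\begin{proof}
Let $\theta$ be a standard Gaussian vector in $U$, independent of everything else. Given $X$ and $L$, apply Lemma \ref{lem:linear} and \eqref{eq:truth} with $\Theta=\theta$ and $Z_j=\ip\theta{x_j}$, for which $\E[Z_j\Theta]=x_j$ when $x_j\in U$. This gives
\[
\int_{-R}^R\E_\theta\ip\theta{\epsilon_U}\,db=\frac1n\sum_{j\notin L,\ x_j\in U}\Big(1-\tau-\sum_{i\in L,\ x_i\in U}w_{ji}\ip{x_j}{x_i}\Big).
\]
The inner sum is at most $\max\{0,\max_{i\in L}\ip{x_j}{x_i}\}$. So the expectation of the right side is at least $\delta-\tau$. The expectation of the left side is at most $2R\sqrt m\,\zeta$, which proves the second bound.

When $|b|>\|\theta\|$, the labeling depends only on the sign of $b$. By the symmetry of $\theta$, this region contributes zero. The expectation of the left side is therefore also at most $2\zeta\,\E\|\theta\|^2=2m\zeta$. Let $R\to\infty$.
\end{proof}

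We also use the elementary cap bound: on a unit sphere of dimension $s$, the points within Euclidean distance $t$ of a given point have normalized measure at most $t^s$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
Write $\R^{s+3}=U\oplus\R e$, with $e$ a unit vector orthogonal to $U$. Cut the unit sphere of $U$ by $A$ parallel hyperplanes, at distinct heights in $[-\frac12,\frac12]$ that sum to zero. Let $P_0$ be the equal mixture of the uniform laws on these $s$-dimensional spheres. Let $P$ give weight $1/2$ to $P_0$ and mass $1/4$ to each of $e$ and $-e$. Its mean is zero. Label $e$ by $1$ and $-e$ by $0$. Every labeling in Lemma \ref{lem:sphere} is then given by a halfspace of $\R^{s+3}$, obtained by adding a large multiple of $e$ to $\theta$.

Define $\rho$ by $(2\rho)^s=A/(2l)$. For large $l$, a ball of radius $\rho$ centered on one sphere meets no other component. Its probability is at most $(2\rho)^s/A=1/(2l)$, so it contains no labeled point with probability at least $1/2$. Thus $\delta\ge\rho^2/16$. By Lemma \ref{lem:sphere}, some halfspace gives
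\begin{equation}\label{eq:bias}
\E\|\epsilon_U\|\ge c_s(A/l)^{2/s},
\end{equation}
where $c_s>0$ depends only on $s$. Since $\|\err\|\ge\|\epsilon_U\|$, the first claim follows for large $A$. With $\Lambda>2$, it also shows that no monotone rule is safe for $P$.

For the deviation, let $M$ and $\hat M$ now denote the first columns of the true and estimated cross-covariances. The second columns are their negatives. Both vectors have norm at most $1/2$, and $\|M-\hat M-\epsilon\|\le\|\bar x\|$. The learned unit vector $v$ spans a line containing $\hat M$. Writing $\|a\wedge b\|$ for the area of the parallelogram spanned by $a$ and $b$,
\begin{equation}\label{eq:wedge}
D=\frac{\sqrt2\,n}{n-1}\cdot\frac{\|M\wedge v\|^2}{\|M\|+|\ip vM|}\ \ge\ \|M\wedge\hat M\|^2 .
\end{equation}
Denote components along $e$ and $U$ by subscripts. Then $\|M\wedge\epsilon\|\ge\|M_e\epsilon_U-\epsilon_eM_U\|$. Also $|M_e-\frac14|\le|n_+/n-\frac14|+\|\bar x\|$, where $n_+$ counts the points at $e$. Since $\|\epsilon_U\|\le1$,
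\[
\sqrt D\ \ge\ \|M\wedge\epsilon\|-\|\bar x\|\ \ge\ \tfrac14\|\epsilon_U\|-|\epsilon_e|-\Big|\frac{n_+}n-\frac14\Big|-2\|\bar x\| .
\]
Here $\E|\epsilon_e|=\alpha\le l^{-1/2}$, and both $|n_+/n-\frac14|$ and $\|\bar x\|$ have mean square at most $1/n$. By \eqref{eq:bias},
\[
\E\sqrt D\ge\tfrac14c_s(A/l)^{2/s}-4l^{-1/2}.
\]
As $s\ge4$, this is at least $\sqrt\Lambda\,l^{-2/s}$ when $A$ is large.

For the supervised direction $v$, we have $\|M\wedge v\|\le\|H_{\rm sup}\|$ and $\E\|H_{\rm sup}\|^2\le c/l$. The identity in \eqref{eq:wedge} gives $D_{\rm sup}\le16\|H_{\rm sup}\|^2$ when $\|M\|\ge1/8$. By Chebyshev's inequality for $M_e$, the other case has probability at most $c/n$, and there $D_{\rm sup}\le1$. Hence $\E D_{\rm sup}\le c/l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
We may assume $N\ge4$, since $\Delta\le2\sqrt2$ always. Work in the span of the data, and add one coordinate to turn each $x_j$ into a unit vector $\tilde x_j$. Take $m=\lfloor\frac12\log_2N\rfloor$ independent standard Gaussian vectors $G_a$. As in random hyperplane hashing \cite{charikar}, partition the data by the signs of $\ip{G_a}{\tilde x_j}$. Let $\Pi$ be the orthogonal projection of $\R^n$ that averages within each cell.

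For a unit vector $v$, let $t_j=\ip v{x_j}$ and
\[
\hat t_j=\sqrt{\frac\pi2}\ \frac1m\sum_{a=1}^m\operatorname{sign}\ip{G_a}{\tilde x_j}\ \ip{G_a}{(v,0)} .
\]
The vector $\hat t$ is constant on cells, and $\hat t_j$ has mean $t_j$ and variance at most $\pi/(2m)$. Hence $\E\|t-\Pi t\|^2\le\E\|t-\hat t\|^2\le n\pi/(2m)$. Also $\one^\top(\Pi-I)=0$. The Cauchy--Schwarz inequality now gives $\beta(\E\Pi)\le\sqrt{\pi/(2m)}$.

We modify $\Pi$ to lie in $\mathcal W_N$. Let $q'=\lceil(n-1)/N\rceil\le2n/N$. If the cell of $j$ has more than $q'$ points, make row $j$ uniform on the other points of that cell. Otherwise make it uniform on all other points. Each kind of row contributes at most $1$ to a column sum. The total absolute change is at most $2q'$ per cell, and there are at most $\sqrt N$ cells. Averaging the modified matrices gives
\[
\Delta(N)\le\sqrt{\pi/(2m)}+6/\sqrt N .
\]
The bound for the algorithm follows from Theorem \ref{thm:upper}.

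For the converse, draw the data uniformly from the unit sphere of $U=\R^m$, where now $m=\lceil8\log(4l)\rceil$. Two points have inner product above $1/2$ with probability at most $e^{-m/8}\le1/(4l)$. So $\delta\ge\frac12\cdot\frac34\cdot\frac12=\frac3{16}$ on average, and hence for some fixed dataset. Apply Lemma \ref{lem:sphere} to that dataset with $R=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
\emph{Lower bound.} Suppose $P_e\le\varepsilon$ for every halfspace. We may assume $0<\varepsilon\le1/100$. Thresholding $\hat y_j$ at an independent uniform level preserves monotonicity and $P_e$, so we may assume that the rule outputs $0$ or $1$.

Condition on the dataset, $L$, the seed and the unlabeled point $x=x_j$. The prediction is a monotone Boolean function $h$ of the observed labels. Let $\theta$ be an independent standard Gaussian vector, and put
\[
Z=\ip\theta x,\qquad Z^*=\max_{S\subset L:\ h(\one_S)=1}\ \min_{i\in S}\ \ip\theta{x_i}.
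\]
For the halfspace $(\theta,b)$, the true label is $\one\{Z>b\}$ and the prediction is $\one\{Z^*>b\}$. If $h$ is constant, then $Z^*=\pm\infty$. Otherwise $Z^*$ is Lipschitz in $\theta$, and almost everywhere $Z^*=\ip\theta{x_I}$ with gradient $x_I$ for an index $I\in L$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, with $\varphi(\pm\infty)=0$. Unconditionally, each $b$ lies strictly between $Z$ and $Z^*$ with probability at most $\varepsilon$. Since $\int\varphi=1$ and $\int|\varphi'|\le1$,
\begin{equation}\label{eq:close}
\E|\Phi(Z)-\Phi(Z^*)|\le\varepsilon,\qquad\E|\varphi(Z)-\varphi(Z^*)|\le\varepsilon .
\end{equation}
Apply Gaussian integration by parts in the direction $x$ to $\varphi(Z)(\Phi(Z)-\Phi(Z^*))$. Rearranging and using \eqref{eq:close},
\begin{align}
\E\big[\varphi(Z)\varphi(Z^*)(1-\ip x{x_I})\big]
&=2\,\E\big[Z\varphi(Z)(\Phi(Z)-\Phi(Z^*))\big]-\E\big[\varphi(Z)(\varphi(Z)-\varphi(Z^*))\big]\nonumber\\
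&\le(2\varphi(1)+\varphi(0))\,\varepsilon\le\varepsilon .\label{eq:pivot}
\end{align}
We have $\Prb(|Z|\le1)>0.68$. By Markov's inequality, the following three events hold together with probability at least $0.48$: $|Z|\le1$; $|\Phi(Z)-\Phi(Z^*)|\le10\varepsilon$; and the integrand on the left of \eqref{eq:pivot} is at most $10\varepsilon$. On this event $|Z^*|\le2$, because $\Phi(2)-\Phi(1)>0.1$. With $\rho^2=1600\,\varepsilon$, it follows that
\[
|\ip\theta{x-x_I}|\le\frac{10\varepsilon}{\varphi(2)}\le\rho^2,\qquad
\|x-x_I\|^2\le\frac{20\varepsilon}{\varphi(1)\varphi(2)}\le\rho^2 .
\]
For a fixed labeled index $i$, the cap bound shows that these two inequalities hold with probability at most
\[
\rho^2\,\E\Big[\frac{\one\{\|x-x_i\|\le\rho\}}{\|x-x_i\|}\Big]\le\rho^2\Big(\rho^{d-2}+\int_0^\rho t^{d-3}dt\Big)\le2\rho^d .
\]
A union bound gives $0.48\le2l\rho^d$. Hence $\varepsilon\ge(0.24/l)^{2/d}/1600\ge l^{-2/d}/5000$.

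\emph{Upper bound.} Let $\rho=l^{-1/d}$. Predict $1$ at $x$ exactly when $x$ lies in the convex cone generated by the points labeled $1$ within distance $\rho$ of $x$. This rule is monotone. We may take $\|\theta\|=1$ and $|b|\le1$. Put $t=\ip\theta x-b$.

If the prediction is $1$, then $x=\sum_ia_ix_i$ with $a_i\ge0$. Taking the inner product with $x$ gives $1\le\sum_ia_i\le1+\rho^2$. Hence $\ip\theta x>b\sum_ia_i\ge b-\rho^2$. So a false positive requires $-\rho^2<t\le0$.

Suppose next that $t\ge2\rho^2$, and let $\theta^\perp$ be the component of $\theta$ orthogonal to $x$. The set
\[
\{x':\ \|x'\|=1,\ \|x'-x\|\le\rho,\ |\ip{\theta^\perp}{x'}|\le t/2\}
\]
contains only points of class $1$, and its measure is at least $\rho^{d-2}\min(t,\rho)/c_d$. The projection on $x^\perp$ of a uniform point of this set has a centrally symmetric density. The prediction is $1$ if the projections of the labeled points in the set contain $0$ in their convex hull. By Wendel's theorem \cite{wendel}, $m\ge1$ independent points with a centrally symmetric density in $\R^{d-1}$ fail to do so with probability
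\[
2^{1-m}\sum_{i=0}^{d-2}\binom{m-1}i\le c_d(3/4)^m .
\]
The bound also holds for $m=0$. Averaging over the binomial variable $m$, a false negative has probability at most $c_d\exp(-l\rho^{d-2}\min(t,\rho)/c_d)$. Since $d\ge3$, the variable $t$ has a bounded density. Integrating over $t$,
\[
P_e\le c_d\Big(\rho^2+\frac1{l\rho^{d-2}}+e^{-l\rho^{d-1}/c_d}\Big)\le c_d\,l^{-2/d}.\qedhere
\]
\end{proof}

\end{document}
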